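# An Elementary Analysis of Wasserstein GANs with a Gradient-norm Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

Asokan and Seelamantula (2023a) showed that the optimal discriminator of a Wasserstein GAN with a gradient-norm penalty solves Poisson's equation, and that a Newtonian potential provides a solution in closed form. They deduced that the optimal generator is the data density. We give a short, self-contained proof that treats all dimensions together. The closed form comes from the fundamental theorem of calculus along rays. The generator is identified on the set where its own density is positive, because the multiplier for non-negativity vanishes there. No principal values, Fourier transforms, or theorems on elliptic equations are used. We also make one necessary correction: an optimal generator exists if and only if the affine term added to the potential is constant.

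**Keywords:** Generative adversarial networks, gradient-norm penalty, Poisson's equation, Newtonian potential, calculus of variations.

## 1 Introduction

A generative adversarial network (GAN) (Goodfellow et al., 2014) fits a generator density $p_g$ to a data density $p_d$ with the help of a discriminator $D$. Each choice of loss raises two questions. Which discriminator is best for a given generator? Does the best generator against that discriminator reproduce the data? We first review the work that bears on these questions when the gradient of $D$ is penalized.

**Gradient-penalized GANs:** The Wasserstein GAN (WGAN) (Arjovsky et al., 2017) requires $D$ to be Lipschitz, and Gulrajani et al. (2017) relaxed this requirement to a penalty. Mroueh et al. (2018) bounded a weighted $L_2$ norm of $\nabla D$ and derived an elliptic equation for the optimal discriminator.

**GANs and Poisson's equation:** Asokan and Seelamantula (2023a) studied the unweighted gradient-norm penalty (WGAN-GNP). Their main result is their Theorem 3, with Theorem 1 as the one-dimensional case. It states that the optimal discriminator solves Poisson's equation, and that convolution with the fundamental solution gives a particular solution. The proof invokes the Euler-Lagrange condition and cites Evans (2010) for the fundamental solution. Their Theorems 2 and 4 identify the optimal generator through a differential equation for a Karush-Kuhn-Tucker (KKT) multiplier. Asokan and Seelamantula (2023b) extended this variational method to higher-order penalties.

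**Coulomb energies:** Unterthiner et al. (2018) designed a GAN around a smoothed electrostatic potential, guided by the observation that a flat potential leaves no room for a charge imbalance. Boufadène and Vialard (2023, Section 3) proved that Lagrangian critical points of the Coulomb discrepancy agree with the target outside singular sets with empty interior. That result is the closest precedent for our generator argument, which uses the same principle in the easier setting of continuous densities.

### 1.1 Our Contributions

We prove the discriminator theorem in full (Theorem 1), and the generator theorem in every case in which it is true (Theorem 2). Two choices simplify the proofs.

First, we differentiate the kernel only once. Its gradient is locally integrable and exactly cancels the polar volume element, so the singularity never has to be removed or smoothed. The resulting identity yields the closed form, the smoothness of every optimizer, and the positivity of the generator cost.

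Second, we examine the generator's optimality condition on $\{p_g>0\}$. The earlier proof divides the domain into $\{p_d>0\}$ and $\{p_d=0\}$, and must solve for the multiplier on both sets. On $\{p_g>0\}$ the multiplier is already zero, and conservation of mass takes care of the rest of the domain.

The analytic tools are classical. We prove them where they are used and credit them there. Our contribution is the shorter route to the GAN theorems, together with the correction in Section 4.1.

## 2 Mathematical Preliminaries

Let $n\ge1$, let $\mathfrak v(n)$ be the volume of the unit ball in $\mathbb R^n$, and let $\sigma=n\mathfrak v(n)$ be the area of the unit sphere $S$. For $n=1$, the sphere is $\{-1,1\}$ with counting measure. Define

$$
\phi(x)=\begin{cases}-\dfrac1{2\pi}\ln\|x\|,& n=2,\\[2mm] \dfrac{\|x\|^{2-n}}{n(n-2)\mathfrak v(n)},& n\ne2,\end{cases}
\qquad\text{so that}\qquad
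\nabla\phi(x)=-\frac{x}{\sigma\|x\|^n}\quad\text{for every } n. \tag{1}
$$

Both $\phi$ and $\nabla\phi$ are locally integrable and smooth away from the origin. The first is even and the second is odd.

We use two routine rules for a locally integrable $K$ and a bounded, measurable, compactly supported $g$.

- The convolution $K*g$ is continuous, by continuity of translation in $L_1$. If $g\in\mathcal C^1_c(\mathbb R^n)$, then $\partial_i(K*g)=K*\partial_i g$, by dominated convergence.
- We have $\phi*g\in\mathcal C^1(\mathbb R^n)$, with $\partial_i(\phi*g)=\partial_i\phi*g$. Indeed, $\phi(y+te_i)-\phi(y)=\int_0^t\partial_i\phi(y+se_i)\,\mathrm ds$ for almost every $y$. Convolve this with $g$, apply Fubini's theorem, and use the continuity of $\partial_i\phi*g$.

**Lemma 1.** ***Integration along rays:*** *If $g\in\mathcal C_c^1(\mathbb R^n)$, then $\phi*g\in\mathcal C^2(\mathbb R^n)$ and*

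$$
-\Delta(\phi*g)(x)=-\int_{\mathbb R^n}\nabla\phi(y)\cdot\nabla g(x-y)\,\mathrm dy=g(x). \tag{2}
$$

*In particular, $-\Delta\phi=\delta$.*

*Proof.* The two rules give $\partial_j\partial_i(\phi*g)=\partial_i\phi*\partial_jg$, which is continuous. This proves the smoothness and the first equality. Put $y=r\theta$, so that $-\nabla\phi(y)\,\mathrm dy=\sigma^{-1}\theta\,\mathrm dr\,\mathrm d\theta$. The middle term of (2) becomes

$$
\frac1\sigma\int_S\int_0^\infty-\frac{\mathrm d}{\mathrm dr}\,g(x-r\theta)\,\mathrm dr\,\mathrm d\theta=g(x).
$$

For smooth $g$ and $x=0$, Equation (2) reads $-\int\phi\,\Delta g=g(0)$, which is the last assertion. □

The second equality in (2) is the representation formula familiar from proofs of Sobolev's inequality (Stein, 1970, Chapter V; Gilbarg and Trudinger, 2001, Lemma 7.14).

## 3 WGAN with Gradient-norm Penalty

Let $\mathcal X\subset\mathbb R^n$ be compact and convex, with nonempty interior $\mathcal X^\circ$.

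**Assumption 1 (Admissible densities).** *Both $p_d$ and $p_g$ belong to the class $\mathcal P$ of probability densities that vanish outside $\mathcal X$, are continuous on $\mathcal X$, and are continuously differentiable in $\mathcal X^\circ$.*

This includes the setting of Asokan and Seelamantula (2023a), where the densities are compactly supported and $\mathcal C^1$, and $\mathcal X$ is the convex hull of their supports. It also permits a jump across the boundary of $\mathcal X$. We write

$$
f=p_d-p_g,\qquad\text{so that}\qquad\int f=0.
$$

### 3.1 The Discriminator Loss

For $\lambda_d>0$ and $D\in W^{1,2}(\mathcal X^\circ)$, the loss is

$$
\mathcal L_D(D)=-\int_{\mathcal X}fD+\lambda_d\int_{\mathcal X}\left(\|\nabla D\|^2-1\right). \tag{3}
$$

We call $D$ *optimal* if $\mathcal L_D(D)\le\mathcal L_D(D+\eta)$ for every $\eta\in\mathcal C_c^\infty(\mathcal X^\circ)$. Every minimizer over Sobolev or $\mathcal C^1$ functions has this property, whether the boundary values are free or prescribed. The results below therefore cover all these formulations.

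### 3.2 WGAN-GNP in 1-D

The one-dimensional case shows the idea, although Section 4 does not depend on it. The function $F(x)=\int_{-\infty}^xf$ vanishes at both ends of $\mathcal X$, so $-\int fD=\int FD'$. Hence

$$
\mathcal L_D(D)=\lambda_d\int_{\mathcal X}\Big(D'+\frac F{2\lambda_d}\Big)^2+\text{a term independent of }D.
$$

With free boundary values, a minimizer has $D'=-F/(2\lambda_d)$, and thus $-D''=f/(2\lambda_d)$. The generator then pays $\int fD=\int F^2/(2\lambda_d)$, which vanishes only when $p_g=p_d$. In higher dimensions, the field $-\nabla\phi*f$ takes the place of $F$.

## 4 Multivariate WGAN-GNP

Throughout this section, $n\ge1$ is arbitrary and Assumption 1 holds.

**Theorem 1.** ***Optimal discriminator:*** *A function $D\in W^{1,2}(\mathcal X^\circ)$ is optimal if and only if it agrees almost everywhere with a $\mathcal C^2$ solution of*

$$
-\Delta D=\frac{p_d-p_g}{2\lambda_d}\quad\text{in }\mathcal X^\circ. \tag{4}
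$$

*It is then the only minimizer of $\mathcal L_D$ with its boundary values. A particular solution is*

$$
D_p^*(x)=\frac1{2\lambda_d}\int_{\mathcal X}\phi(x-y)\big(p_d(y)-p_g(y)\big)\,\mathrm dy, \tag{5}
$$

*where $\phi$ is the fundamental solution (1).*

*Proof.* **Optimality.** The loss is quadratic:

$$
\mathcal L_D(D+t\eta)-\mathcal L_D(D)=t\int_{\mathcal X}\big(2\lambda_d\nabla D\cdot\nabla\eta-f\eta\big)+t^2\lambda_d\int_{\mathcal X}\|\nabla\eta\|^2.
$$

This is non-negative for all real $t$ exactly when the coefficient of $t$ is zero. So $D$ is optimal if and only if

$$
2\lambda_d\int\nabla D\cdot\nabla\eta=\int f\eta\qquad\text{for all }\eta\in\mathcal C_c^\infty(\mathcal X^\circ). \tag{6}
$$

This is (4) in the sense of distributions, and for $D\in\mathcal C^2$ it is equivalent to (4) pointwise. By density, (6) extends to $\eta\in W_0^{1,2}(\mathcal X^\circ)$. Adding any nonzero such $\eta$ therefore raises the loss by $\lambda_d\int\|\nabla\eta\|^2>0$, which proves uniqueness.

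**Closed form.** For $\eta\in\mathcal C_c^1(\mathbb R^n)$, Lemma 1 and the oddness of $\nabla\phi$ give $\eta(x)=\int\nabla\phi(z-x)\cdot\nabla\eta(z)\,\mathrm dz$. Multiply by $f(x)$ and integrate. By Fubini's theorem,

$$
\int f\eta=\int(\nabla\phi*f)\cdot\nabla\eta=2\lambda_d\int_{\mathbb R^n}\nabla D_p^*\cdot\nabla\eta. \tag{7}
$$

Thus $D_p^*$, which belongs to $\mathcal C^1(\mathbb R^n)$, satisfies (6).

**Smoothness.** It remains to show that every solution of (6) is $\mathcal C^2$. Let $B$ be an open ball with closure in $\mathcal X^\circ$, and choose $\zeta\in\mathcal C_c^\infty(\mathcal X^\circ)$ equal to $1$ on $B$. The product rule gives, as distributions on $\mathbb R^n$,

$$
-\Delta(\zeta D)=g_1-g_2,\qquad g_1=\frac{\zeta f}{2\lambda_d},\qquad g_2=2\nabla\zeta\cdot\nabla D+D\Delta\zeta.
$$

Both sides have compact support, so we may test against the smooth function $\phi*\psi$, where $\psi\in\mathcal C_c^\infty(\mathbb R^n)$. Lemma 1 and the evenness of $\phi$ yield

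$$
\int\zeta D\,\psi=\int(g_1-g_2)(\phi*\psi)=\int(\phi*g_1-\phi*g_2)\,\psi.
$$

Hence $D=\phi*g_1-\phi*g_2$ almost everywhere on $B$. The first term is $\mathcal C^2$ by Lemma 1. The second is smooth on $B$, because $g_2$ is integrable, has compact support, and vanishes on $B$. □

The first step is Dirichlet's principle. The last is the usual cutoff proof of Weyl's lemma (Hörmander, 1983, Section 4.4), included so that second derivatives of the optimizer need not be assumed.

We turn to the generator. As in Asokan and Seelamantula (2023a), it faces the discriminator

$$
D^*=D_p^*+h,\qquad h(x)=\langle a,x\rangle+c,
$$

which also solves (4). Here $\mathcal X$, $\lambda_d$, $a$ and $c$ stay fixed as $p_g$ varies. The cost and its Lagrangian are

$$
J(p_g)=\int_{\mathcal X}fD^*,\qquad \mathcal L_G=J(p_g)+\int_{\mathcal X}(\lambda_p+\mu_p)\,p_g-\lambda_p.
$$

Put $V=2D_p^*+h$. Since $\phi$ is even, every bounded perturbation $\eta$ supported in $\mathcal X$ satisfies

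$$
J(p_g+t\eta)=J(p_g)-t\int V\eta+\frac{t^2}{2\lambda_d}\int\eta\,(\phi*\eta). \tag{8}
$$

The KKT conditions are therefore

$$
V=\lambda_p+\mu_p,\qquad\mu_p\le0,\qquad\mu_p\,p_g=0\qquad\text{on }\mathcal X. \tag{9}
$$

**Theorem 2.** ***Optimal generator:***

*(i) If $p_g\in\mathcal P$ minimizes $J$ or satisfies (9), then $p_g=p_d$ and $a=0$. The multipliers in (9) are then $\mu_p=0$ and $\lambda_p=c$.*

*(ii) If $a=0$, then $p_d$ is the unique minimizer of $J$ over $\mathcal P$. With $\mu_p=0$, it is also the unique minimizer of $\mathcal L_G$ over $\mathcal P$ for every real $\lambda_p$.*

*Proof.* (i) We claim that $V$ is constant on the nonempty open set $O=\{x\in\mathcal X^\circ:p_g(x)>0\}$. Under (9), this holds because $\mu_p=0$ on $O$. For a minimizer, let $m=\int Vp_g$ and $\eta=(V-m)p_g$. Since $V\in\mathcal C^1(\mathbb R^n)$, we have $p_g+t\eta\in\mathcal P$ for small $|t|$. Equation (8) then forces

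$$
0=\int V\eta=\int(V-m)^2p_g,
$$

which proves the claim.

On $O$ we now have $0=-\Delta V=f/\lambda_d$, by Theorem 1. So $p_g=p_d$ on $O$, while $p_g=0$ on the rest of $\mathcal X^\circ$. Thus $p_g\le p_d$ in $\mathcal X^\circ$. Both densities are continuous on $\mathcal X$ and have mass one, so they are equal.

It follows that $D_p^*=0$ and $V=h$. An affine function that is constant on $O$ has $a=0$. Equation (9) now gives $\lambda_p=c$ and $\mu_p=0$.

(ii) Write $u=D_p^*$. Since $\int f=0$, we have $J(p_g)=\int fu$. For the same reason, (1) and the mean value theorem give

$$
2\lambda_d\,u(x)=\int_{\mathcal X}\big(\phi(x-y)-\phi(x)\big)f(y)\,\mathrm dy=\mathcal O(\|x\|^{1-n})\qquad\text{as }\|x\|\to\infty.
$$

Choose $\zeta\in\mathcal C_c^\infty(\mathbb R^n)$ equal to $1$ on the unit ball, and set $\zeta_R(x)=\zeta(x/R)$. For large $R$, taking $\eta=\zeta_R^2u$ in (7) gives

$$
\frac{J(p_g)}{2\lambda_d}=\int_{\mathbb R^n}\|\nabla(\zeta_Ru)\|^2-\int_{\mathbb R^n}u^2\|\nabla\zeta_R\|^2\ \ge\ \int_{\mathcal X}\|\nabla u\|^2-\mathcal O(R^{-n}).
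$$

The error bound holds because $u^2=\mathcal O(R^{2-2n})$ wherever $\nabla\zeta_R\neq0$, and $\int\|\nabla\zeta_R\|^2=\mathcal O(R^{n-2})$.

Letting $R\to\infty$ shows that $J(p_g)>0$ unless $\nabla u=0$ on $\mathcal X$. In that case $f=0$, by (4). Finally, $J(p_d)=0$, and $\mathcal L_G=J$ on $\mathcal P$ when $\mu_p=0$. □

The perturbation in (i) is one step of the birth-death dynamics used by Rotskoff et al. (2019). Part (ii) is the classical positivity of Coulomb energy (Landkof, 1972, Chapter I), obtained here from a standard localization identity (Cycon et al., 1987, Chapter 3).

### 4.1 The Homogeneous Component

Asokan and Seelamantula (2023a) assert that $p_d$ is optimal whatever the affine term, and in their Section 4 they take $\|a\|=1$. Their argument derives a necessary condition, and Theorem 2(i) proves that condition with no restriction on $a$. For $a\ne0$, however, $p_d$ is not a minimizer. Let $\bar x$ be the mean of $p_d$ and set

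$$
p_t(x)=\big(1+t\langle a,x-\bar x\rangle\big)\,p_d(x).
$$

For small $t>0$, this is a density with the same support and smoothness as $p_d$. By (8),

$$
J(p_t)=-t\int\langle a,x-\bar x\rangle^2p_d(x)\,\mathrm dx+\mathcal O(t^2)<0=J(p_d).
$$

By Theorem 2(i), there is then no minimizer in $\mathcal P$ at all. The earlier proof misses this obstruction because it applies the Laplacian to its stationarity equation, Equation (50) there, and this erases the affine term. The hypothesis $a=0$ in Theorem 2(ii) is therefore necessary. Theorem 1 is unaffected.

### 4.2 Constraint Space of the Discriminator

One may instead let the discriminator minimize (3) over all of $W_0^{1,2}(\mathcal X^\circ)$ or $W^{1,2}(\mathcal X^\circ)$. By Theorem 1, such a minimizer differs from $D_p^*$ by a harmonic function. That function may depend on $p_g$, and need not be affine when $n\ge2$. For this version of the game, the generator theorem has an even shorter proof.

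**Corollary 1.** ***Optimal generator over a Sobolev space:*** *Let $D$ minimize $\mathcal L_D$ over either of these spaces. Then $\int fD\ge0$, with equality if and only if $p_g=p_d$.*

*Proof.* The inequality $\mathcal L_D(D)\le\mathcal L_D(0)$ says that $\int fD\ge\lambda_d\int_{\mathcal X}\|\nabla D\|^2$. If the left side is zero, then $\nabla D=0$, and $f=0$ by (4). The converse is immediate. □

## 5 Conclusion and Discussion

Both WGAN-GNP optima follow from integration along rays and the expansion of a quadratic. The published proof of the discriminator theorem occupies few lines because it cites its analytic content. Table 1 compares the arguments with that content counted.

| Step | Earlier argument | Present argument |
|---|---|---|
| The potential solves (4) | Excise a ball, integrate by parts twice, and estimate boundary terms, for $\mathcal C_c^2$ data (Evans, 2010, Section 2.2). For rougher data, regularize the kernel and estimate its second derivatives (Gilbarg and Trudinger, 2001, Lemma 4.2). | One integral in polar coordinates, for $\mathcal C_c^1$ data |
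| The optimizer solves (4) | Euler-Lagrange condition, with second derivatives presumed | Expansion of a quadratic, with smoothness from Lemma 1 |
| The solution is a minimizer | Legendre-Clebsch necessary condition | The same expansion, which proves global minimality |
| $p_g^*=p_d$ and $\mu_p^*=0$ | Principal values, then a differential equation for $\mu_p$ on two sets | $\Delta V=0$ on $\{p_g>0\}$, then equality of masses |
| Dimension | Separate cases for $n=1$, $n=2$ and $n\ge3$ | One argument |

*Table 1: The route of Asokan and Seelamantula (2023a), with the textbook proofs needed to complete it, alongside the present one.*

**Future Scope:** The proof of Theorem 2(i) uses the locality of the Laplacian, so polyharmonic penalties are a natural next case. Nonlocal kernels call for more care. For some energy kernels in one dimension, Rosenzweig et al. (2026) construct absolutely continuous Lagrangian critical points that are not minimizers.
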